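# Advertising in a Stream: A Short Proof of the Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad inserted in a newsfeed earns a reward, but it also makes every later ad less likely to be seen. Ieong, Mahdian and Vassilvitskii modeled this with a user who quits with a fixed probability after each item. They gave a $(1-\delta)$-approximation for the resulting placement problem that runs in time $N^{O(\frac1\delta\log\frac1\delta)}$ on inputs of size $N$. We give a shorter proof of their theorem, which also improves the running time to $N^{O(1/\delta)}$. Like them, we guess a step function and solve a flow problem. In place of their geometric tiers and their truncation of the stream, we round the square root of each discount once. The error is bounded by splitting a placement into its odd and even ads.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

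**Keywords:** Newsfeed Advertising; Approximation Schemes; Matching

## 1. INTRODUCTION

Social networks show their content as a feed and sell the spaces between its items. Each ad suits only some of these spaces, so choosing where the ads go is a matching problem. The ads also compete for attention. A user may leave at any point, and every ad that is inserted pushes the remaining ones further down. The value of an edge in the matching therefore depends on how many edges precede it.

Ieong, Mahdian and Vassilvitskii [5] formalized this as the STREAM ADVERTISING problem, and their main theorem is a polynomial-time approximation scheme for it. Their proof groups the ads of an optimal solution into tiers with geometrically decreasing discounts. Since there may be too many tiers to guess, it discards all but the first few, and a separate lemma shows that the discarded tail is worth little. Two errors and two parameters must then be balanced, and the capacity of each tier is a difference of rounded logarithms.

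### 1.1 Our Contributions

We prove the theorem with one parameter and one error term. There is no tail to discard, and no logarithm appears in the proof. The idea is that replacing every discount by its square root cannot raise the value of a placement above twice the optimum (Section 4). We can therefore round these square roots down to multiples of $1/k$ and lose at most a $4/k$ fraction of the optimum (Section 5).

In the model of [5], this gives a $(1-\delta)$-approximation in time $N^{O(1/\delta)}$, which implies Theorem 1 of that paper. The reward of an ad may depend arbitrarily on its position. The only outside result we use is that minimum-cost flow has integral optimal solutions computable in polynomial time.

## 2. RELATED WORK

The closest work is [5], whose proof is the only earlier one that we know. We owe to it the plan of enumerating step functions and solving a flow problem for each. Our contribution is the choice of step functions and the analysis. Splitting a sequence by parity and rounding on a non-uniform grid are both common devices, but we have not seen them combined for this problem.

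The user model descends from the cascade model for sponsored search of Aggarwal *et al.* [1] and Kempe and Mahdian [6]. The idea of dropping ads that are rarely reached goes back at least to [6]. Geometric levels with a discarded tail remain in use, for example in the recent pricing scheme of Chawla *et al.* [3].

Later work on streams has taken other directions. Zhang, Sarpe and Gionis [7] give fast greedy 2-approximations. Gamzu and Koutsopoulos [4], whose work we know through the account in [7], study a variant in which the distance between consecutive ads matters.

## 3. PROBLEM FORMULATION

We use the model of [5]. There are ads $a_1,\dots,a_n$, and a position $j$ after the $j$-th content item. Ad $a_i$ has a reward $r_i\ge 0$ and a set $S_i$ of allowed positions. After each item or ad, the user quits with probability $q$. We write $p=1-q$, with the convention $0^0=1$.

The input consists of these rational numbers and sets, together with the stream up to the last position $m$ allowed for some ad. Later items play no role. Thus $n,m\le N$, where $N$ is the size of the input. The enumeration in [5] likewise assumes $O(N)$ positions.

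A *placement* $M$ is a set of pairs $(i,j)$ with $j\in S_i$ in which no ad and no position occurs twice. Let $z_j(M)$ be the number of ads that $M$ puts in positions before $j$, and let $w_{ij}=r_ip^{\,j}$. The value of $M$ is

$$U(M)=\sum_{(i,j)\in M} w_{ij}\,p^{\,z_j(M)} .$$

We call $p^{z_j(M)}$ the *discount* at position $j$. STREAM ADVERTISING asks for a placement of maximum value, and we denote this value by $OPT$. From now on, the $w_{ij}$ may be any non-negative rationals given in the input.

## 4. WARM UP: A MORE PATIENT USER

Suppose that the user continues past an ad with probability $\sqrt p$ instead of $p$. Two ads now cost as much attention as one did before, so we expect the value to at most double.

**Lemma 1.** *For every placement $M$,*

$$\sum_{(i,j)\in M} w_{ij}\,p^{\,z_j(M)/2}\;\le\;2\cdot OPT .$$

*Proof.* Deal the ads of $M$, in stream order, alternately into two placements $M'$ and $M''$, keeping their positions. An ad with $z$ predecessors in $M$ has $\lfloor z/2\rfloor$ predecessors in its new placement, and $p^{\lfloor z/2\rfloor}\ge p^{z/2}$. Hence the sum is at most $U(M')+U(M'')\le 2\cdot OPT$. ∎

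## 5. ALGORITHMS

If we knew the discounts of an optimal placement, the objective would be linear. We will guess them approximately. Rounding the discounts themselves to multiples of $1/k$ gives the error bound $\frac1k\sum_{(i,j)\in M} w_{ij}$, which can be far larger than $OPT$. Rounding their square roots gives the sum in Lemma 1 instead.

### 5.1 Rounding the discounts

Fix a positive integer $k$. A *profile* is a non-increasing sequence $y=(y_1,\dots,y_m)$ with entries in $\{0,\frac1k,\frac2k,\dots,1\}$. We treat $y_j^2$ as a promised lower bound on the discount at position $j$, and look for the best placement that keeps these promises:

$$
P(y):\qquad \text{maximize}\ \sum_{(i,j)\in M} w_{ij}\,y_j^2
\qquad\text{subject to}\quad p^{\,z_j(M)}\ge y_j^2\quad (j=1,\dots,m).
$$

The empty placement is always feasible.

**Lemma 2.** *There is a profile $y$ such that every optimal solution $M$ of $P(y)$ has $U(M)\ge(1-\frac4k)\cdot OPT$.*

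*Proof.* Let $M^*$ be an optimal placement. Put $x_j=p^{\,z_j(M^*)/2}$ and $y_j=\lfloor kx_j\rfloor/k$. The $x_j$ are non-increasing and lie in $[0,1]$, so $y$ is a profile. Since $y_j\le x_j$, the placement $M^*$ is feasible for $P(y)$. Moreover,

$$x_j^2-y_j^2=(x_j-y_j)(x_j+y_j)\le \tfrac2k\,x_j .$$

Using in turn the feasibility of $M$, its optimality for $P(y)$, this inequality, and Lemma 1, we get

$$
U(M)\;\ge\sum_{(i,j)\in M}w_{ij}y_j^2\;\ge\sum_{(i,j)\in M^*}w_{ij}y_j^2\;\ge\;OPT-\frac2k\sum_{(i,j)\in M^*}w_{ij}x_j\;\ge\;\Bigl(1-\frac4k\Bigr)OPT. \qquad ∎
$$

### 5.2 The approximation scheme

It remains to try every profile. We use the following standard fact [2]. In a network with integer capacities and rational profits per unit of flow, an integral source-to-sink flow of maximum total profit can be found in polynomial time. (Add a return arc from the sink to the source and compute a minimum-cost circulation.)

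**Theorem 1.** *For every $\delta\in(0,1)$, a placement of value at least $(1-\delta)\cdot OPT$ for* STREAM ADVERTISING *can be computed deterministically in time $N^{O(1/\delta)}$. This holds for arbitrary non-negative rational weights $w_{ij}$.*

*Proof.* Let $k=\lceil 4/\delta\rceil$. Solve $P(y)$ for every profile $y$, and return the solution with the largest value of $U$. By Lemma 2, its value is at least $(1-\delta)\cdot OPT$. A profile is determined by the $k$ numbers $|\{j: y_j\ge \ell/k\}|$ for $\ell=1,\dots,k$, so there are at most $(m+1)^k$ profiles. It therefore suffices to solve $P(y)$ in polynomial time.

Let $b_j$ be the largest $z\in\{0,\dots,n\}$ with $p^z\ge y_j^2$. The constraints of $P(y)$ say exactly that $z_j(M)\le b_j$ for all $j$. Build a network with source $s$, sink $v_{m+1}$, and the following arcs, for all $i\le n$ and $j\le m$:

| Arc | Capacity | Profit |
|---|---|---|
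| $s\to a_i$ | $1$ | $0$ |
| $a_i\to u_j$, if $j\in S_i$ | $1$ | $w_{ij}y_j^2$ |
| $u_j\to v_{j+1}$ | $1$ | $0$ |
| $v_j\to v_{j+1}$ | $b_j$ | $0$ |

An ad placed in position $j$ is a unit of flow that joins the path $v_1\to\dots\to v_{m+1}$ at $v_{j+1}$ and follows it to the end. The unit capacities say that the arcs $a_i\to u_j$ in use form a placement $M$. By conservation, the flow on $v_j\to v_{j+1}$ is $z_j(M)$. Hence the integral flows correspond exactly to the feasible solutions of $P(y)$, with profit equal to the objective, and one flow computation solves $P(y)$. ∎

**Generalizations.** Nothing in this paragraph or the next two is needed for Theorem 1. Suppose that $p^z$ is replaced by a non-increasing function $d(z)\ge0$ with $d(0)=1$, given as a table for $0\le z\le n$. Dealing the ads alternately still shows that

$$\sum_{(i,j)\in M} w_{ij}\,d\bigl(\lfloor z_j(M)/2\rfloor\bigr)\le 2\cdot OPT. \tag{1}$$

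If $d(2z)\le d(z)^2$ whenever $2z\le n$, then $\sqrt{d(z)}\le d(\lfloor z/2\rfloor)$. In that case both lemmas and Theorem 1 hold with $d(z)$ in place of $p^z$, by the same proofs. This covers every discount with $d(z+z')\le d(z)d(z')$, such as that of a user whose quitting probability rises with each ad seen.

A remark in [5] states that the arguments there extend to every non-increasing $d$, but the truncation step does not. Take $d(z)=1/(z+1)$ and $n$ ads of weight 1, each with its own position. The optimum is about $\ln n$, while the ads whose discount exceeds any fixed threshold contribute only a constant.

For arbitrary non-increasing $d$, our argument gives a quasi-polynomial scheme. Let the promised discounts $y_j^2$ range over the $O(k\log N)$ numbers $\ell\, d(t)/k$, where $0\le\ell\le k$ and $t\le n$ is zero or a power of two. Given $z$, take the largest such $t\le z$, so that $d(z)\le d(t)\le d(\lfloor z/2\rfloor)$. Rounding $d(z)$ down to an allowed number then loses at most $d(\lfloor z/2\rfloor)/k$. By (1), the total loss in Lemma 2 is at most $\frac2k OPT$, and we obtain a $(1-\delta)$-approximation in time $N^{O((\log N)/\delta)}$. We do not claim polynomial time in this generality.

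## 6. CONCLUSION

The approximation scheme for STREAM ADVERTISING follows from the observation that each of the two alternating halves of a placement is worth at most the optimum. This makes one rounding step sufficient and removes the logarithm from the exponent of the running time.

Our proof still enumerates the positions at which the rounded discount drops. It would be interesting to know whether this can be avoided, giving a running time of the form $f(\delta)\cdot N^{O(1)}$. We have also not addressed the questions raised in [5] about exact optimization and about truthful payments for the scheme.
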